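\documentclass[pra,aps,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\ent}{ent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{The precision limit of quantum field-sensing with erasure errors,\\ and classical codes that approach it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Entangled probe states sense a classical field more precisely than separable ones, but erasure errors reduce this advantage. We study the largest quantum Fisher information that an $n$-qubit probe state can guarantee, for the generator $Z_1+\dots+Z_n$, when any $t$ of its qubits may be erased. For all $1\le t<n$, we show that this optimum is at most
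$B(n,t)=4n^2/\big(1+\sqrt{t(n-1)/(n-t)}\big)^2$
and lies within an additive $O(n^{-1/2})$ of this value, uniformly in $t$. It equals $B(n,t)$ when $n\ge100(t+1)^{5/2}$. For uniform superpositions over a binary code, we replace the bounds of Ouyang and Rengaswamy by an exact formula in terms of weight distributions, with no distance assumption. For $t\le\delta n$ with fixed $\delta<1/2$, we prove that there exist codes within $\exp(-\Omega(n^{1/5}))$ of $B(n,t)$. Linear codes, including those concatenated with repetition codes, guarantee at most $n^2/t$. For fixed $t$ and $n\to\infty$, this falls short of the optimum by the factor $4t/(1+\sqrt t)^2$.
\end{abstract}

\maketitle

\section{Introduction}

A quantum sensor gains its advantage from entanglement, and the loss of a few qubits can remove that advantage. The GHZ state is the best probe of a classical field without noise, yet it is useless after one erasure. When active error correction is unavailable, the protection has to come from the choice of probe state.

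Ouyang and Rengaswamy \cite{OR} proposed uniform superpositions over classical codes for this purpose. They bounded the quantum Fisher information (QFI) after $t$ erasures using the weight distributions of shortened codes, and showed that concatenation with repetition codes gives a QFI of order $n^2$ on $n$ qubits. Novak and Rengaswamy \cite{NR} later studied such probes under other noise. Erasures have also been analyzed for random symmetric states \cite{Osz}, explicit symmetric states \cite{OSM}, graph states \cite{SM}, covariant codes \cite{Lin} and complete hypergraph states \cite{MK}. These works evaluate or bound the QFI of particular families. To our knowledge, the best possible QFI after $t$ erasures was not known for general $t$, even in the coefficient of $n^2$.

More is known when each qubit is lost independently with a fixed probability $p$. The optimal QFI is then asymptotic to $4n(1-p)/p$ in our normalization \cite{KSD,Escher,DKG}, and spin-squeezed states attain this rate; see \cite{ARG} for a recent treatment. Knysh, Chen and Durkin \cite{KCD} derived the next term, of order $\sqrt n$, from a continuum approximation.

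In this paper we determine the optimum for every $t$, up to an additive error that vanishes as $n$ grows. We also show that the probe states of \cite{OR} approach it when the erased fraction is bounded away from one half from below, provided that nonlinear codes are allowed.

\subsection{Field-sensing after erasures}

The signal acts on $n$ qubits as $e^{-i\theta H}$, where $H=Z_1+\dots+Z_n$. A known set $E$ of $t$ qubits is erased, and the set $S$ of the other $m=n-t$ qubits survives. We write $H_E$ and $H_S$ for the sums of $Z_i$ over these sets. For a probe state $\rho$, let $Q_E(\rho)$ be the QFI of the family $e^{-i\theta H_S}(\tr_E\rho)e^{i\theta H_S}$. By the quantum Cram\'er--Rao bound, $1/Q_E(\rho)$ is the least variance of a locally unbiased estimator of $\theta$ \cite{BC}. In this normalization the GHZ state has QFI $4n^2$ and $\ket+^{\otimes n}$ has QFI $4n$ before erasure.

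The probe state is chosen before $E$ is known, so the figure of merit is
\begin{equation}
Q^*(n,t)=\sup_\rho\ \min_{|E|=t}Q_E(\rho).
\end{equation}
Erasing further qubits cannot increase the QFI. A guarantee for $t$ erasures therefore also holds for fewer.

\subsection{Classical codes and their probe states}

A code is a nonempty set $C\subseteq\{0,1\}^n$. Its probe state is $\ket{\psi_C}=|C|^{-1/2}\sum_{x\in C}\ket x$, and we write $Q_E(C)$ for its QFI. For $z\in\{0,1\}^t$, the shortened code is $C_z[E]=\{x_S:x\in C,\ x_E=z\}$, where $x_E$ and $x_S$ are the restrictions of $x$. Put $p_z=|C_z[E]|/|C|$, and let $\mathcal X_z$ be the weight of a uniformly random word of $C_z[E]$. Empty shortened codes are omitted from sums.

Following \cite{OR}, we call $C$ \emph{$t$-disjoint} with respect to $E$ if its shortened codes are pairwise disjoint. This holds whenever $C$ has minimum distance at least $t+1$. The main theorem of \cite{OR} states that for such codes
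\begin{equation}\label{eq:OR}
Q_E(C)\ge8\sum_zp_z^2\Var(\mathcal X_z).
\end{equation}

\subsection{The main result and its implications}

For $1\le t\le n-1$ define
\begin{equation}
r=\sqrt{\frac{t(n-1)}{n-t}},\qquad B(n,t)=\frac{4n^2}{(1+r)^2}.
\end{equation}
Let $\ent$ denote the binary entropy function, in bits.

\begin{theorem}\label{thm:main}
Let $1\le t\le n-1$.
\begin{enumerate}
\item[(a)] For every $n$-qubit state, the average of $Q_E$ over all sets $E$ of size $t$ is at most $B(n,t)$.
\item[(b)] If $n\ge100(t+1)^{5/2}$, then some permutation-invariant pure state has $Q_E=B(n,t)$ for every $E$ of size $t$.
\item[(c)] For each $0<\delta<1/2$ there are $c,n_0>0$ with the following property. If $n\ge n_0$ and $t\le\delta n$, then some code $C$ satisfies
\[
Q_E(C)\ge B(n,t)-\exp(-cn^{1/5})\qquad\text{for every $E$ of size $t$.}
\]
If also $\delta+\ent(\delta)<1$, for instance if $\delta=0.22$, then $C$ can be taken to have minimum distance at least $t+1$.
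\item[(d)] There is an absolute constant $c_1$ such that
$B(n,t)-c_1n^{-1/2}\le Q^*(n,t)\le B(n,t)$.
\end{enumerate}
\end{theorem}

The theorem improves on \eqref{eq:OR} in two steps. First, Theorem~\ref{thm:exact} computes $Q_E(C)$ for every code. For $t$-disjoint codes the value is $16\sum_zp_z\Var(\mathcal X_z)$, which is $2^{t+1}$ times the right side of \eqref{eq:OR} when the $p_z$ are equal. Second, parts (a) and (c) optimize this quantity over all codes, and show that in the range of (c) no other quantum state does appreciably better.

For fixed $t$ we have $B(n,t)/n^2\to4/(1+\sqrt t)^2$. Linear codes reach only $1/t$ (Proposition~\ref{prop:linear}). Nonlinear codes therefore gain a factor that exceeds one for every $t\ge2$ and tends to four as $t$ grows. For $t=pn$ with $p\in(0,1)$ fixed,
\[
B(n,t)=\frac{4n(1-p)}p\Big(1-2\sqrt{\frac{1-p}{pn}}+O(n^{-1})\Big).
\]
These two terms agree with those found for independent loss in \cite{KCD}. Part (d) establishes all terms down to and including the constant one, in the model with exactly $t$ erasures.

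The proof treats the erased qubits as a sample from which the environment estimates the weight of a string. Several ingredients are known. The variational formula for the QFI is due to Fujiwara and Imai \cite{FI} and to Escher et al.\ \cite{Escher}, who applied it to loss. Faist et al.\ \cite{Faist} relate lost QFI to the environment's knowledge of the energy. Hodges and Lehmann \cite{HL} solved the classical minimax problem of estimating a population count from a sample without replacement, and found its least favorable prior. Our contribution is to identify their minimax risk with the sensing limit, and to realize it with $n$-qubit states and with codes, without ancillas.

Section~\ref{sec:bounds} gives the exact formula and proves parts (a)--(c). Section~\ref{sec:obs} analyzes an explicit state and observable, and proves part (d). Section~\ref{sec:examples} treats linear codes, and Section~\ref{sec:disc} lists open problems. Appendix~\ref{app} proves a lemma on weight distributions.

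\section{Bounds on the QFI after erasures}\label{sec:bounds}

For a string $x$, let $h=n-2\wt(x)$, $h_E=t-2\wt(x_E)$ and $h_S=h-h_E$. These are the eigenvalues of $H$, $H_E$ and $H_S$ on $\ket x$. We abbreviate $B(n,t)$ to $B$.

\subsection{Example: A probe state on ten qubits}

Take $n=10$ and $t=2$, so that $r=3/2$ and $B=64$. Consider
\[
\ket\psi=\sqrt{1/5}\,\big(\ket0^{\otimes10}+\ket1^{\otimes10}\big)+\sqrt{3/5}\,\ket{D_5},
\]
where $\ket{D_5}$ is the normalized uniform superposition of the strings of weight five. After two erasures the state is a mixture of three pure states, one for each value of $\wt(x_E)$. They are supported on the disjoint sets of weights $\{0,5\}$, $\{4\}$ and $\{3,8\}$, so the QFI is $16$ times the average of their weight variances.

In the first component, the weights $0$ and $5$ carry probabilities $1/5$ and $2/15$. Its contribution to the average is $25\cdot\frac15\cdot\frac2{15}\big/\frac13=2$. The third component contributes the same, and the second contributes nothing. Hence $Q_E=64$ for every $E$, which is optimal by Theorem~\ref{thm:main}(a). By Proposition~\ref{prop:linear}, no linear code of this length guarantees more than $50$.

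\subsection{Multiple erasures on a general probe state}

We begin with the variational formula of \cite{FI,Escher}. We include a proof because we also need a bound on the minimizer.

\begin{lemma}\label{lem:var}
For every pure state $\psi$,
\begin{equation}\label{eq:var}
Q_E(\psi)=4\min_G\|(H_S-G)\psi\|^2,
\end{equation}
where $G$ ranges over Hermitian operators on the qubits in $E$. Some minimizer has $\|G\|\le n$. Consequently, for pure states $\psi$ and $\psi'$,
\begin{equation}\label{eq:lip}
|Q_E(\psi)-Q_E(\psi')|\le16n^2\sqrt{1-|\langle\psi|\psi'\rangle|^2}.
\end{equation}
\end{lemma}

\begin{proof}
Take a Schmidt decomposition $\psi=\sum_i\sqrt{\lambda_i}\ket{e_i}_E\ket{f_i}_S$ with all $\lambda_i>0$. Put $\eta_{ik}=\bra{f_i}H_S\ket{f_k}$ and $G_{ik}=\bra{e_i}G\ket{e_k}$. The spectral formula for the QFI \cite{BC} reads
\[
Q_E(\psi)=4\|H_S\psi\|^2-8\sum_{i,k}\frac{\lambda_i\lambda_k}{\lambda_i+\lambda_k}|\eta_{ik}|^2 .
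\]
On the other hand,
\[
\|(H_S-G)\psi\|^2\ge\|H_S\psi\|^2+\sum_{i,k}\Big(\frac{\lambda_i+\lambda_k}2|G_{ik}|^2-2\sqrt{\lambda_i\lambda_k}\,\mathrm{Re}(G_{ik}\eta_{ik})\Big),
\]
with equality if $G$ is supported on the span of the $e_i$. Each term is minimized by $G_{ik}=\gamma_{ik}\overline{\eta_{ik}}$, where $\gamma_{ik}=2\sqrt{\lambda_i\lambda_k}/(\lambda_i+\lambda_k)$. Substitution gives \eqref{eq:var}.

The matrix $\gamma$ is the Gram matrix of the unit vectors $s\mapsto\sqrt{2\lambda_i}e^{-\lambda_is}$ in $L^2(0,\infty)$. Entrywise multiplication by $\gamma$ is therefore unital and completely positive, so this minimizer has $\|G\|\le\|H_S\|\le n$. For all $G$ of norm at most $n$ we have $0\le(H_S-G)^2\le4n^2$. The expectations of this operator in two states differ by at most $4n^2$ times their trace distance, which gives \eqref{eq:lip}.
\end{proof}

\subsection{The QFI from the weights of shortened codes}

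Without disjointness, the relevant weight distributions are those of the pairwise intersections of the shortened codes. Define matrices $R_0,R_1,R_2$, indexed by $z,z'\in\{0,1\}^t$, by
\[
R_i(z,z')=\frac1{|C|}\sum_{y\in C_z[E]\cap C_{z'}[E]}\wt(y)^i .
\]

\begin{theorem}\label{thm:exact}
For every code $C$ and every $E$ of size $t$,
\begin{equation}\label{eq:exact}
Q_E(C)=16\tr(R_2-GR_1),
\end{equation}
where $G$ is any Hermitian solution of $GR_0+R_0G=2R_1$, and such a solution exists. Moreover,
\begin{equation}\label{eq:condvar}
Q_E(C)\le16\sum_zp_z\Var(\mathcal X_z).
\end{equation}
Equality holds if and only if every nonempty intersection $C_z[E]\cap C_{z'}[E]$ has mean weight $(\E\mathcal X_z+\E\mathcal X_{z'})/2$. In particular, it holds for all $t$-disjoint codes and all linear codes.
\end{theorem}

\begin{proof}
Write $H_S=m-2W_S$, where $W_S$ is the weight operator on $S$. Then $R_i=\tr_S(W_S^i\ket{\psi_C}\bra{\psi_C})$. After an affine change of $G$, Lemma~\ref{lem:var} gives
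\[
Q_E(C)=16\min_G\tr(R_2-2GR_1+G^2R_0).
\]
The objective is convex and its minimum is attained. Its minimizers are its stationary points, namely the solutions of $GR_0+R_0G=2R_1$. At such a point $\tr(G^2R_0)=\tr(GR_1)$, which proves \eqref{eq:exact}.

The diagonal matrix $G$ with entries $\E\mathcal X_z$ gives the right side of \eqref{eq:condvar}. It is a minimizer exactly when $(\E\mathcal X_z+\E\mathcal X_{z'})R_0(z,z')=2R_1(z,z')$ for all $z,z'$, which is the stated condition. The condition holds if any two shortened codes are equal or disjoint. This is the case for a linear code, whose nonempty shortened codes are cosets of $C_0[E]$.
\end{proof}

Equation \eqref{eq:exact} has the form of Personick's Bayesian mean squared error \cite{Per}, and \eqref{eq:condvar} is the analogue of a convexity bound for lossy interferometers \cite{DD}.

It is convenient to restate the $t$-disjoint case. For a distribution $P$ on $\{0,1\}^n$, let
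\[
V_E(P)=\E_P\Var(h\mid x_E)=\min_{f:\{0,1\}^t\to[-n,n]}\E_P\,(h-f(x_E))^2 .
\]
If $U_C$ is the uniform distribution on a $t$-disjoint code $C$, then
\begin{equation}\label{eq:QV}
Q_E(C)=4V_E(U_C).
\end{equation}
If the laws of $(x_E,h)$ under $P$ and $P'$ are at total variation distance $\tau$, the second expression for $V_E$ shows that
\begin{equation}\label{eq:TV}
|V_E(P)-V_E(P')|\le4n^2\tau .
\end{equation}

\subsection{An upper bound for all probe states}

Set
\[
\alpha=\frac{nr}{t(1+r)},\qquad K_E=H-\alpha H_E=H_S-(\alpha-1)H_E .
\]
The statistic $\alpha h_E$ is the minimax estimator of $h$ found by Hodges and Lehmann \cite{HL}. Its key property is that its risk does not depend on the string.

\begin{lemma}[\cite{HL}]\label{lem:HL}
Let $E$ be a uniformly random set of size $t$. For every $x$, the mean of $(h-\alpha h_E)^2$ is $B/4$.
\end{lemma}

\begin{proof}
The variable $h_E$ is a sum of $t$ signs drawn without replacement. It has mean $th/n$ and variance $\frac{tm}{n-1}(1-h^2/n^2)=\frac{t^2}{r^2}(1-h^2/n^2)$. The mean of $(h-\alpha h_E)^2$ is therefore
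\[
h^2\Big(1-\frac{\alpha t}n\Big)^2+\frac{\alpha^2t^2}{r^2}\Big(1-\frac{h^2}{n^2}\Big)=\frac{h^2}{(1+r)^2}+\frac{n^2-h^2}{(1+r)^2}=\frac B4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The QFI is convex, so we may assume that the state $\psi$ is pure. Lemma~\ref{lem:var} gives $Q_E(\psi)\le4\bra\psi K_E^2\ket\psi$. By Lemma~\ref{lem:HL}, the average of the diagonal operators $K_E^2$ is $B/4$ times the identity.
\end{proof}

\subsection{Optimal weight distributions}

For $t=n-1$ we have $B=4$, which $\ket+^{\otimes n}$ attains. From now on let $t\le n-2$, and put
\[
a=\frac{nr}{2(n-1-r)} .
\]
Since $2\le m\le n-1\le mt$, we have $\sqrt t\le r\le t$ and $r\le(n-1)/\sqrt2$. Also $n+2a=n(n-1)/(n-1-r)$ and $t+2a=mr(1+r)/(n-1-r)$. It follows that
\begin{equation}\label{eq:a}
\sqrt t\le r\le2a\le6r\le6t,\qquad\alpha=\frac{n+2a}{t+2a}.
\end{equation}

Write $(a)_k=a(a+1)\cdots(a+k-1)$. The P\'olya distribution is
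\[
P_a(x)=\frac{(a)_{\wt(x)}(a)_{n-\wt(x)}}{(2a)_n}.
\]
To sample it, draw $\zeta\in(-1,1)$ with density proportional to $(1-\zeta^2)^{a-1}$, and then draw independent signs $(-1)^{x_i}$ of mean $\zeta$. Its weight distribution is the beta-binomial prior of \cite{HL}. Only its low-order marginals matter for optimality.

\begin{definition}
A permutation-invariant distribution $P$ on $\{0,1\}^n$ is \emph{matched} if its marginal on $t+1$ coordinates equals that of $P_a$.
\end{definition}

Under a permutation-invariant distribution, $k$ given bits all equal one with probability $\E\binom{\wt(x)}k/\binom nk$. Thus $P$ is matched exactly when the first $t+1$ moments of the weight agree under $P$ and $P_a$.

\begin{lemma}\label{lem:matched}
If $P$ is matched, then $\E_P[h\mid x_E]=\alpha h_E$ and $V_E(P)=\E_P(h-\alpha h_E)^2=B/4$ for every $E$ of size $t$.
\end{lemma}

\begin{proof}
For $i\notin E$, the formula for $P_a$ gives $\E[(-1)^{x_i}\mid x_E]=h_E/(t+2a)$. This involves only $t+1$ coordinates, so it holds under $P$. Summing over $i$ and using \eqref{eq:a} gives the first claim. Hence $V_E(P)=\E_P(h-\alpha h_E)^2$. This does not depend on $E$, so it equals $B/4$ by Lemma~\ref{lem:HL}.
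\end{proof}

A quantum environment can also exploit coherence between different weights. We remove that coherence by spacing the weights apart, as is done for permutation-invariant quantum codes \cite{Ouyang}. Appendix~\ref{app} shows that this is compatible with matching the moments exactly.

\begin{lemma}\label{lem:grid}
Let $g=t+1$ and $n\ge100g^{5/2}$. There is a matched distribution supported on strings whose weights are multiples of $g$ and lie between $n/(200g)$ and $n-n/(200g)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $P$ from Lemma~\ref{lem:grid}, and let $\ket\psi=\sum_x\sqrt{P(x)}\ket x$. For $z,z'\in\{0,1\}^t$,
\[
\bra\psi\big(\ket{z'}\bra z\big)_EK_E\ket\psi=\sum_{y\in\{0,1\}^m}\sqrt{P(z',y)P(z,y)}\;(h-\alpha h_E)(z,y).
\]
If $\wt(z)\ne\wt(z')$, every term vanishes, because the two weights differ by less than $g$. If $\wt(z)=\wt(z')$, then $P(z',y)=P(z,y)$. The sum is then $\E_P[(h-\alpha h_E)\mathbf 1_{x_E=z}]$, which vanishes by Lemma~\ref{lem:matched}.

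Thus $K_E\psi$ is orthogonal to $G\psi$ for every operator $G$ on $E$. It follows that $(\alpha-1)H_E$ is a minimizer in \eqref{eq:var}, and $Q_E(\psi)=4\|K_E\psi\|^2=B$.
\end{proof}

\begin{remark}\label{rem:strict}
Some restriction is needed in part (b). Suppose that $m\ge2$, that $t\ge2^m(m+1)^2$, and that a state has average QFI equal to $B$. By convexity we may take it to be pure. Then $(\alpha-1)H_E$ is a minimizer in \eqref{eq:var} for every $E$. With $\rho_E=\tr_S\ket\psi\bra\psi$, stationarity gives
\[
2\tr_S(H_S\ket\psi\bra\psi)=(\alpha-1)(H_E\rho_E+\rho_EH_E).
\]
The left side is supported on the support of $\rho_E$, and $\alpha>1$. So this support, which has dimension at most $2^m$, is invariant under $H_E$. If $x$ is the outcome of measuring $\psi$ in the computational basis, then $\wt(x_E)$ takes at most $2^m$ values, and $\wt(x)$ takes at most $2^m(m+1)$.

Now permute $x$ at random. Then $\wt(x_E)$ takes at most $2^m(m+1)^2\le t$ values. However, the diagonal entries of the displayed equation show that each bit outside $E$ equals one with conditional probability $(a+\wt(x_E))/(2a+t)\in(0,1)$. Exchanging such a bit with a bit in $E$ shows that all $t+1$ values occur, a contradiction.
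\end{remark}

\subsection{Lower bounds from nonlinear codes}

We obtain codes by sampling from a distribution that is matched, or nearly so. There must be enough codewords for the $2^t$ shortened codes to inherit the correct weight distributions. There must also be few enough that the shortened codes rarely overlap.

We use McDiarmid's inequality \cite{McD}. If a function of $L$ independent variables changes by at most $d$ when one variable changes, then it exceeds its mean by $s$ with probability at most $\exp(-2s^2/(Ld^2))$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We prove both assertions together. For the first, put $\Lambda=2^t$ and $\sigma=2\delta$. For the assertion about the distance, put $\Lambda=\sum_{i\le t}\binom ni$ and $\sigma=\delta+\ent(\delta)$. In both cases $\sigma<1$ and
\[
2^t\Lambda\le\min\{2^{\sigma n},(2n+2)^t\}.
\]
Below, $n$ is large and $c>0$ denotes a constant that depends only on $\delta$ and may change between occurrences.

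\emph{Step 1: the distribution.} We find a permutation-invariant $P$ such that, for all $E$,
\begin{equation}\label{eq:goodP}
V_E(P)\ge B/4-e^{-cn^{1/5}},\qquad\epsilon:=\Big(2^t\Lambda\max_xP(x)\Big)^{1/3}\le e^{-cn^{3/5}} .
\end{equation}
Note that permutation invariance implies $P(x)\le1/\binom n{\wt(x)}$.

If $n\ge100(t+1)^{5/2}$, take $P$ from Lemma~\ref{lem:grid}. Then $V_E(P)=B/4$ and $t+1\le n^{2/5}$. Since $\binom nw\ge2^{\min(w,n-w)}$, we get $\epsilon^3\le(2n+2)^{n^{2/5}}2^{-n^{3/5}/200}$, as required.

Otherwise $a\ge\sqrt t/2\ge cn^{1/5}$. Fix $\eta\in(0,1)$ with $\ent((1-\eta)/2)>\sigma$, and let $P$ be $P_a$ conditioned on $|h|\le\eta n$. The density of $\zeta$ gives $\Pr[|\zeta|>\eta/2]\le e^{-ca}$. Hoeffding's inequality \cite{Hoe} gives $\Pr[|h-n\zeta|>\eta n/2]\le e^{-cn}$. So the conditioning removes mass at most $e^{-cn^{1/5}}$, and the first bound in \eqref{eq:goodP} follows from Lemma~\ref{lem:matched} and \eqref{eq:TV}. The second holds because $\max_xP(x)\le(n+1)2^{-n\ent((1-\eta)/2)}$.

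\emph{Step 2: sampling.} Draw $L=\lceil2^t/\epsilon^2\rceil$ independent strings from $P$. Then $L\Lambda\max_xP(x)\le2\epsilon$. For each $E$ we control two quantities.

Let $T_E$ be the total variation distance between the empirical law of $(x_E,h)$ and its law under $P$. This pair takes at most $2^t(n+1)$ values, so the Cauchy--Schwarz inequality gives $\E T_E\le\frac12\sqrt{2^t(n+1)/L}\le\sqrt n\,\epsilon$. Changing one sample changes $T_E$ by at most $1/L$.

Let $F_E$ be the fraction of samples that agree on $S$ with some other sample. Then $\E F_E\le L2^t\max_xP(x)\le2\epsilon$, where we used $2^t\le\Lambda$. Changing one sample changes $F_E$ by at most $2/L$.

By McDiarmid's inequality, each of $T_E$ and $F_E$ exceeds its mean by $2\sqrt{n/L}$ with probability at most $e^{-2n}$. A union bound over at most $2^n$ sets shows that, with probability greater than $1/2$,
\begin{equation}\label{eq:allE}
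T_E,\ F_E=O(\sqrt n\,\epsilon)\qquad\text{for all $E$ of size $t$.}
\end{equation}
For the assertion about the distance, let $F$ be the fraction of samples within Hamming distance $t$ of another sample. Then $\E F\le L\Lambda\max_xP(x)\le2\epsilon$, so $F\le4\epsilon$ with probability at least $1/2$. Fix an outcome satisfying \eqref{eq:allE} and, in this case, also $F\le4\epsilon$.

\emph{Step 3: the code.} For the first assertion, let $C$ be the set of all strings drawn, and let $C^E$ consist of the samples not counted by $F_E$. For the second, let $C=C^E$ consist of the samples not counted by $F$. This code has distance at least $t+1$.

In both cases $C^E\subseteq C$ is $t$-disjoint with respect to $E$. It consists of a fraction $1-O(\sqrt n\,\epsilon)$ of the samples, all distinct. By \eqref{eq:QV}, \eqref{eq:TV} and \eqref{eq:allE},
\[
Q_E(C^E)\ge4V_E(P)-O(n^{5/2}\epsilon).
\]
Finally, $|\langle\psi_C|\psi_{C^E}\rangle|^2=|C^E|/|C|\ge1-O(\sqrt n\,\epsilon)$. Hence \eqref{eq:lip} gives $Q_E(C)\ge Q_E(C^E)-O(n^{9/4}\epsilon^{1/2})$, and \eqref{eq:goodP} completes the proof.
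\end{proof}

\section{An explicit observable}\label{sec:obs}

The codes above do not cover $t\ge n/2$. For large $t$ we use the state and observable
\[
\ket\phi=\sum_x\sqrt{P_a(x)}\ket x,\qquad M=\sum_{i,k\in S,\ i\ne k}X_iY_k .
\]
The observable is the two-axis countertwisting operator \cite{KU} on the surviving qubits. At $\theta=0$, the error propagation formula assigns to it the inverse variance
\[
F_M=\frac{|\bra\phi[H_S,M]\ket\phi|^2}{\Var_\phi(M)},
\]
and $F_M\le Q_E(\phi)$ by the quantum Cram\'er--Rao bound.

\begin{theorem}\label{thm:obs}
There is an absolute constant $c_2$ such that, for $200\le t\le n-2$ and every $E$ of size $t$,
\[
Q_E(\phi)\ge F_M\ge B(n,t)-c_2/r .
\]
\end{theorem}

In this section all implied constants are absolute, and $t\ge200$, so that $a>7$. We use the notation
\[
\tilde w=\wt(x)+a-\tfrac32,\qquad\tilde u=n-\wt(x)+a-\tfrac32,\qquad\tilde n=\tilde u+\tilde w=n+2a-3,
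\]
\[
\Omega=\frac{\tilde n^2}{\tilde u\tilde w}=\frac{\tilde n}{\tilde u}+\frac{\tilde n}{\tilde w},\qquad q=\frac{m-1}{\tilde n},\qquad y=h_S-qh,\qquad v=\frac{mt}n .
\]
Then $h=\tilde u-\tilde w$, $n\le\tilde n\le7n$ and $v\ge1/2$. We write $\|\cdot\|_p$ for the $L^p$ norm under $P_a$.

\begin{lemma}\label{lem:moments}
We have $\|\Omega\|_6=O(1)$, $\|h\|_6=O(n/\sqrt r)$ and $\|y^2-1\|_6=O(v)$.
\end{lemma}

\begin{proof}
With $w=\wt(x)$,
\[
\frac{P_{a-6}(x)}{P_a(x)}=\frac{((a-6)_6)^2}{(2a-12)_{12}}\cdot\frac{(n+2a-12)_{12}}{(a+w-6)_6\,(a+n-w-6)_6}.
\]
Since $a>7$, this ratio is within constant factors of $\Omega^6$. Its mean under $P_a$ is one, which proves the first claim.

Next, $\E\zeta^{12}=(\frac12)_6/(a+\frac12)_6=O(a^{-6})$. Applying Hoeffding's inequality conditionally on $\zeta$, we obtain for all real $b_i$
\[
\Big\|\sum_ib_i(-1)^{x_i}\Big\|_{12}=O\Big(\Big(\sum_ib_i^2\Big)^{1/2}+a^{-1/2}\Big|\sum_ib_i\Big|\Big).
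\]
Taking all $b_i=1$ gives the second claim, because $r\le2a$ and $r\le n$.

For $y=(1-q)h_S-qh_E$, we have $1-q=(t+2a-2)/\tilde n=O(t/n)$ and $q=O(m/n)$. Thus $\sum_ib_i^2=O(v)$. Also $\sum_ib_i=(m(2a-3)+n)/\tilde n=O(mr/n+1)=O(\sqrt v)$. Hence $\|y\|_{12}=O(\sqrt v)$, which gives the third claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
Let $\sigma_i=\ket0\bra1$ on qubit $i$, and set
\[
D=iM=\sum_{i,k\in S,\ i\ne k}(\sigma_i\sigma_k-\sigma_i^\dagger\sigma_k^\dagger).
\]
This matrix is real and antisymmetric, and it commutes with $H_E$. Since $\phi$ is real, we get $\langle\phi,D\phi\rangle=\langle H_E\phi,D\phi\rangle=0$ and $\bra\phi[H_S,D]\ket\phi=2\langle K_E\phi,D\phi\rangle$. Also $D\phi\ne0$, as its entry at the all-zero string is positive. Lemma~\ref{lem:matched} gives $\|K_E\phi\|^2=B/4$. Therefore, for every real $\lambda$,
\begin{equation}\label{eq:proj}
F_M=\frac{4\langle K_E\phi,D\phi\rangle^2}{\|D\phi\|^2}\ge B-4\|K_E\phi-\lambda D\phi\|^2 .
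\end{equation}
We show that $K_E\phi$ is nearly parallel to $D\phi$.

Let $\phi_w$ be the amplitude of a string of weight $w$. If $x$ has weight $w$, with $j$ ones and $l=m-j$ zeros in $S$, then
\[
\frac{(D\phi)(x)}{\phi_w}=l(l-1)\frac{\phi_{w+2}}{\phi_w}-j(j-1)\frac{\phi_{w-2}}{\phi_w},
\]
where a term with zero coefficient is omitted. The formula for $P_a$ gives
\[
\frac{\phi_{w+2}}{\phi_w}=\sqrt{\frac{(\tilde w+2)^2-1/4}{\tilde u^2-1/4}}=\frac{\tilde w+2}{\tilde u}+O(\Omega^3/n^2).
\]
The same holds for $\phi_{w-2}/\phi_w$ with $\tilde u$ and $\tilde w$ exchanged. Now $l-\frac12=q\tilde u+y/2$ and $j-\frac12=q\tilde w-y/2$, so
\[
\frac{l(l-1)}{\tilde u}-\frac{j(j-1)}{\tilde w}=q^2h+2qy-\frac{(y^2-1)h}{4\tilde u\tilde w},\qquad l(l-1)-j(j-1)=q\tilde n(qh+y).
\]
Writing $\tilde w+2=(\tilde n+2)-\tilde u$ and $\tilde u+2=(\tilde n+2)-\tilde w$, we arrive at
\begin{equation}\label{eq:D}
\frac{(D\phi)(x)}{\phi_w}=q(\tilde n+4)y+2q^2h-\frac{\tilde n+2}{4\tilde n^2}\,\Omega(y^2-1)h+O\Big(\frac{m^2\Omega^3}{n^2}\Big).
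\end{equation}

By \eqref{eq:a}, the eigenvalue of $K_E$ on $\ket x$ is $\alpha y+\alpha\big(q-\frac m{\tilde n+3}\big)h$. Choose $\lambda=\alpha/(q(\tilde n+4))$, so that the terms linear in $y$ cancel. Since $\alpha=O(n/t)$ and $m\ge2$, we have $\lambda=O(1/v)$. The remaining coefficient of $h$ is
\[
\alpha\Big(q\,\frac{\tilde n+2}{\tilde n+4}-\frac m{\tilde n+3}\Big)=\frac{(\tilde n+6)(4-t-2a)-12}{(t+2a)\,\tilde n(\tilde n+4)}=O(1/n).
\]
Moreover $m^2/(vn^2)=m/(tn)\le r^{-2}$. Combining these estimates with \eqref{eq:D} gives
\[
\frac{|(K_E\phi-\lambda D\phi)(x)|}{\phi_w}=O\Big(\frac{|h|}n+\Omega\,\frac{|y^2-1|}v\,\frac{|h|}n+\frac{\Omega^3}{r^2}\Big).
\]
By H\"older's inequality and Lemma~\ref{lem:moments}, the right side has $L^2(P_a)$ norm $O(r^{-1/2})$. That is, $\|K_E\phi-\lambda D\phi\|^2=O(1/r)$, and \eqref{eq:proj} gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
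The upper bound follows from part (a). For the lower bound we may assume that $n$ is large, by increasing $c_1$. If $t\le n/3$, apply part (c) with $\delta=1/3$. If $n/3<t\le n-2$, apply Theorem~\ref{thm:obs} and use $r\ge\sqrt{n/3}$. If $t=n-1$, the state $\ket+^{\otimes n}$ attains $B$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Linear codes}

For a linear code, Theorem~\ref{thm:exact} reduces to counting repeated columns. Related counts appear for graph states in \cite{SM}, and through dual codewords of weight two in \cite{NR}.

\begin{proposition}\label{prop:linear}
Let $C$ be linear, and let $n_\nu$ be the number of columns of its generator matrix equal to the vector $\nu$. Then
\[
Q_E(C)=4\sum_\nu n_\nu^2,
\]
where $\nu$ ranges over the vectors outside the span of the columns indexed by $E$. Consequently $\min_{|E|=t}Q_E(C)\le n^2/t$. If $2t$ divides $n$, the direct sum of $2t$ repetition codes of equal length attains this bound.
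\end{proposition}

\begin{proof}
Equality holds in \eqref{eq:condvar}, so $Q_E(C)=4V_E(U_C)$. As a function of the uniformly random message $\omega$, we have $h=\sum_\nu n_\nu(-1)^{\omega\cdot\nu}$. These characters are orthonormal. Conditional expectation given $x_E$ keeps exactly those with $\nu$ in the span of the erased columns. This proves the formula.

List the multiplicities as $n_1\ge n_2\ge\cdots$, padding with zeros. Choose $E$ to contain one copy of each of the $t$ most frequent columns, or of every column if there are fewer. Then
\[
Q_E(C)\le4\sum_{i>t}n_i^2\le4n_{t+1}(n-tn_{t+1})\le n^2/t .
\]
In the direct sum, at least $t$ blocks are untouched by $E$, and each contributes $4(n/2t)^2$.
\end{proof}

\subsection{Boosted Reed--Muller codes}

The running example of \cite{OR} is $\mathrm{RM}(1,3)$ concatenated with a repetition code of length $n/8$. The outer generator matrix has eight distinct columns. The span of one, two or three of them contains one, two or four of them, respectively. Proposition~\ref{prop:linear} then gives the exact worst-case QFI. The table lists the coefficients of $n^2$, with the last two columns taken as $n\to\infty$.

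\begin{center}
\begin{tabular}{c|c|c|c|c}
$t$ & Boosted RM, bound \eqref{eq:OR} & Boosted RM, exact & Best linear code & Best code or state\\\hline
1 & $7/64$ & $7/16$ & $1$ & $1$\\
2 & $3/64$ & $3/8$ & $1/2$ & $4/(1+\sqrt2)^2\approx0.686$\\
3 & $1/64$ & $1/4$ & $1/3$ & $4/(1+\sqrt3)^2\approx0.536$
\end{tabular}
\end{center}

\section{Discussions}\label{sec:disc}

The best guaranteed QFI after $t$ erasures is $B(n,t)$, up to an additive $O(n^{-1/2})$. The optimal weight distribution is the one that makes the weight hardest to estimate from $t$ sampled bits. Nonlinear codes can realize it, whereas for fixed $t\ge2$ linear codes lose a constant factor.

Several questions remain. First, the codes in Theorem~\ref{thm:main}(c) are random, and we give no efficient way to prepare their probe states. Second, we do not know whether code states come within $o(1)$ of $B(n,t)$ throughout the range $t\ge n/2$. Third, the exact set of parameters for which $B(n,t)$ is attained lies somewhere between Theorem~\ref{thm:main}(b) and Remark~\ref{rem:strict}. Finally, our results concern local estimation with erasures as the only noise. It would be useful to know how the optimal weight distribution changes when dephasing is also present.

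\appendix

\section{Matched distributions with widely spaced weights}\label{app}

We prove Lemma~\ref{lem:grid}. Put $k=\lceil t/2\rceil\le g/2$ and $\xi=n/(50g)\ge2g^{3/2}$. The hypothesis gives $g\le n/200$. The definition of $a$ then gives
\[
\sqrt{g/8}\le\sqrt t/2\le a\le\sqrt t\le g/2 .
\]
Throughout, $f$ is a real polynomial of degree at most $k$, and $\Delta f(w)=f(w+1)-f(w)$.

Let $\pi_{N,b,b'}(w)\propto\binom Nw(b)_w(b')_{N-w}$ be the beta-binomial law on $\{0,\dots,N\}$. Under $P_a$, the weight has law $\pi_{n,a,a}$. We say that $\pi_{n-i-i',\,a+i,\,a+i'}$ has \emph{level} $i+i'$, where $i,i'$ are nonnegative integers. Only levels at most two are needed. For these,
\[
N\ge0.99n,\qquad N+b'\le1.01n,\qquad b\ge a,\qquad b+b'\le2a+2\le6a .
\]
We write $W$ for a variable with the law under discussion, and $\|f\|^2=\E f(W)^2$.

Set $\mathsf u(w)=(N-w)(w+b)$ and $\mathsf d(w)=w(N-w+b')$. Then $\pi(w)\mathsf u(w)=\pi(w+1)\mathsf d(w+1)$. Hence the Hahn operator $f\mapsto\mathsf d(w)\Delta f(w-1)-\mathsf u(w)\Delta f(w)$ is self-adjoint, with quadratic form $\E[\mathsf u\,(\Delta f)^2]$. It maps $w^j$ to $j(j+b+b'-1)w^j$ plus terms of lower degree. So it preserves the polynomials of degree at most $k$, and
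\begin{equation}\label{eq:hahn}
\E[\mathsf u\,(\Delta f)^2]\le k(k+2a+1)\|f\|^2\le g^2\|f\|^2 .
\end{equation}

\emph{Step 1: polynomials cannot concentrate at an endpoint.} At levels at most two, we claim that
\begin{equation}\label{eq:edge}
\E[Wf^2]\ge\xi\|f\|^2,\qquad\E[(N-W)f^2]\ge\xi\|f\|^2 .
\end{equation}
The second inequality follows from the first by reflection, which exchanges $b$ and $b'$. Let $\|f\|=1$ and $s=\E[Wf^2]$. Since $\E[\mathsf u\,f(W+1)^2]=\E[\mathsf d\,f^2]$, the triangle inequality and \eqref{eq:hahn} give
\[
\sqrt{\E[\mathsf u f^2]}\le\sqrt{\E[\mathsf d f^2]}+g .
\]
We square this, and use $\mathsf u-\mathsf d=bN-(b+b')w$ and $\mathsf d\le(N+b')w$, to get
\[
bN\le(b+b')s+g^2+2g\sqrt{(N+b')s}.
\]
If $s<\xi$, the three terms on the right are at most $0.06an$, $0.02an$ and $0.81an$. Here we used $\xi\le n/100$, $an\ge70g^2$ and $g\le8a^2$, respectively. This contradicts $bN\ge0.99an$.

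\emph{Step 2: a shift by $g$ changes polynomials little.} Let the level be at most one. We have
\begin{equation}\label{eq:tilt}
w\,\pi_{N,b,b'}(w)\propto\pi_{N-1,b+1,b'}(w-1),\qquad(N-w)\pi_{N,b,b'}(w)\propto\pi_{N-1,b,b'+1}(w).
\end{equation}
Applying \eqref{eq:edge} to these two laws shows that $\E[W(N-W)f^2]$ is at least $\xi\E[Wf^2]$ and at least $\xi\E[(N-W)f^2]$. It is therefore at least $\frac12N\xi\|f\|^2$. We apply this to $\Delta f$, and use $\mathsf u\ge w(N-w)$ and \eqref{eq:hahn}. This gives
\[
\|\Delta f\|^2\le\frac{2g^2}{N\xi}\|f\|^2\le\frac{100g^3}{0.99n^2}\|f\|^2 .
\]
Thus $g\|\Delta\|\le0.101$ on the polynomials of degree at most $k$. The shift $Tf(w)=f(w+g)$ equals $(1+\Delta)^g$, so
\begin{equation}\label{eq:shift}
\|Tf-f\|\le(e^{0.101}-1)\|f\|\le0.11\|f\| .
\end{equation}

\emph{Step 3: two positivity statements.} From now on $W$ has law $\pi_{n,a,a}$. Let $\Gamma$ be the set of multiples of $g$ in $[\xi/4,n-\xi/4]$, with least element $w_0$ and greatest element $w_1$. Both $w_0$ and $n-w_1$ are at most $\xi/4+g\le0.61\xi$.

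By \eqref{eq:tilt}, the bound \eqref{eq:shift} also holds for the measure $w\,\pi_{n,a,a}(w)$. Together with \eqref{eq:edge}, this gives $\E[Wf\,Tf]\ge0.89\,\E[Wf^2]\ge0.89\xi\|f\|^2$. Also $\E[f\,Tf]\le1.11\|f\|^2$. Since $0.61\cdot1.11<0.89$, we obtain the first of the inequalities
\begin{equation}\label{eq:pos}
\E[(W-w_0)f(W)f(W+g)]\ge0,\qquad\E[(w_1-W)f(W)f(W+g)]\ge0 .
\end{equation}
The second follows in the same way after replacing $W$ by $n-W$ and $f(w)$ by $f(n+g-w)$.

\emph{Step 4: matching the moments.} Let $d=2k+1\ge t+1$. Since $|\Gamma|\ge n/(2g)>d$, the convex hull of the points $(w,w^2,\dots,w^d)$ with $w\in\Gamma$ is a full-dimensional polytope. We use Gale's description of its facets \cite{Gale}, which can be seen as follows.

A facet inequality is given by a nonzero polynomial of degree at most $d$ that is nonnegative on $\Gamma$ and vanishes on at least $d$ of its points. It therefore has exactly $d$ roots, all simple and in $\Gamma$. By nonnegativity, each maximal run of consecutive roots that contains neither $w_0$ nor $w_1$ has even length. Since $d$ is odd, the roots split into $k$ adjacent pairs and one endpoint. The polynomial is thus a positive multiple of $(w-w_0)f(w)f(w+g)$ or of $(w_1-w)f(w)f(w+g)$, where the roots of $f$ are the larger members of the pairs.

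By \eqref{eq:pos}, the vector $(\E W,\dots,\E W^d)$ satisfies every facet inequality, so it lies in the polytope. Hence some distribution on $\Gamma$ has the same first $d$ moments as $W$. Spreading the mass of each weight uniformly over the strings of that weight gives a matched distribution. Since $\xi/4=n/(200g)$, its support is as claimed. \qed

\end{document}
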